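# THE MEMORY NEEDED FOR SECOND-ORDER OPTIMIZATION FROM NOISY FUNCTION MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Consider a convex quadratic loss in $p$ variables with condition number at most $\kappa$, observed through measurements whose noise is proportional to the loss. An algorithm that stores a triangular square root of the Hessian can reach twice the minimum loss, plus $1/\kappa$, with a number of measurements polynomial in $p$ and $\log\kappa$. This paper determines what it costs not to store such a matrix. Suppose the noise is Gaussian or gamma with fixed relative size, the memory is between $p^{1+\delta}$ and $p^{2-\delta}$ bits, $p$ is large, and $p\le\kappa\le\exp(p^{\delta/5})$. Then the optimal number of measurements is $\exp(\Theta(\sqrt{\log p\,\log\kappa}))$, with constants depending on $\delta$. The lower bound holds for all adaptive randomized algorithms, so no compressed Hessian estimate in this memory range can keep the polynomial guarantee. The upper bound comes from a square-root recursion that re-measures its matrix instead of storing it. The dependence of the exponent on the noise level is also determined up to constants. For Gaussian mean-square-error problems, the lower bound survives the use of common random numbers at up to $p^{1-\delta}$ design points per run.

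### 1 INTRODUCTION

The appeal of second-order methods is that poor scaling of the loss function stops mattering once the curvature has been learned. Spall (1995) showed that curvature information can be collected cheaply when only noisy loss values are available. His second-order simultaneous perturbation algorithm takes three measurements per iteration in any dimension $p$. Beside the recursion for the parameters, it runs a recursion for a triangular square root of the Hessian.

One cost remains tied to the dimension. The square root has $p(p+1)/2$ entries, which must be carried from one iteration to the next. The same is true of the matrices in Spall (2000) and in covariance-adapting evolution strategies. For large $p$, a common response is to keep only a diagonal or low-rank summary (Ros and Hansen 2008; Loshchilov 2014). This paper asks whether *any* such economy can preserve the insensitivity to conditioning that motivates second-order methods.

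We consider the class $\mathcal Q$ of losses

$$L(\theta)=L^*+(\theta-\theta^*)^TH(\theta-\theta^*),\qquad I\preceq H\preceq\kappa I,\quad \|\theta^*\|\le1,\quad 0\le L^*\le1, \tag{1}$$

where $\theta\in\mathbb R^p$ and $H,\theta^*,L^*$ are unknown. A measurement at the design point $\theta_t$ is

$$y_t=L(\theta_t)\,\xi_t, \tag{2}$$

where $\xi_t$ has mean one. The aim is to find $\hat\theta$ with

$$L(\hat\theta)\le2L^*+\epsilon. \tag{3}$$

Model (2) arises in the mean-square-error example mentioned by Spall (1995). Suppose that one run of a system has output error $a^T(\theta-\theta^*)+\eta$, with independent $a\sim N(0,H)$ and $\eta\sim N(0,L^*)$. The squared error then has the form (2) with $\xi_t\sim\chi^2_1$. Proportional noise has also been studied by Jebalia, Auger, and Hansen (2011) and Chen and Wild (2015).

We show that the matrix is necessary, and we find the price of doing without it. Take $\kappa=p^a$ with $a\ge1$, a fixed noise level, and $p$ large. With slightly more than $p^2$ bits, about $p^4$ measurements suffice whatever the value of $a$. With between $p^{1+\delta}$ and $p^{2-\delta}$ bits, the optimal number is $p^{\Theta(\sqrt a)}$. Thus the cost of small memory exceeds every fixed power of $p$ as $a$ grows, yet it falls below every fixed power of $\kappa$.

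The closest earlier work concerns other oracles. Woodworth and Srebro (2019) asked how memory limits first-order convex optimization. Marsden et al. (2022), Blanchard, Zhang, and Jaillet (2023), and Chen and Peng (2023) proved lower bounds that are polynomial in $p$, using nonsmooth losses. Blanchard (2024) obtained bounds polynomial in the inverse accuracy for feasibility problems with a separation oracle. For function values with unlimited memory, Dorn et al. (2026) treat exact measurements of quadratics, and Rajaraman and Han (2026) treat additive noise by hiding information behind a random subspace. We know of no earlier superpolynomial memory lower bound for minimizing a quadratic.

Sharan, Sidford, and Valiant (2019) conjectured that, in regression with ill-conditioned Gaussian regressors, subquadratic memory forces a sample size polynomial in $\kappa$. A squared error can be computed from a regression sample. Our upper bound therefore shows that the degree of any such polynomial must tend to zero as $\log\kappa/\log p$ grows.

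Our lower bound takes from Marsden et al. (2022) the idea of counting nearly null directions of a random matrix, and from Blanchard (2024) the use of nested time windows. The new ingredient is specific to function measurements. A quadratic form on an $m$-dimensional subspace is described by $m^2$ numbers, whereas producing $m$ nearly null directions requires about $mp$. Noise allows the true measurements to be replaced by the shorter description.

Our algorithm combines three known devices: gradual removal of a regularizer (as in Li, Miller, and Peng 2013), randomly shifted rounding (Saks and Zhou 1999), and modular linear algebra in small space (see Liu, Nguyen, and Yang 2025).

### 2 THE SETTING AND MAIN RESULT

An *$M$-bit algorithm* with $n$ measurements has a state $s_t\in\{0,1\}^M$, with $s_1$ fixed, and a random seed $\omega$ independent of the noise. It proceeds by

$$\theta_t=\phi_t(s_t,\omega),\qquad s_{t+1}=\psi_t(s_t,y_t,\omega),\qquad \hat\theta=\phi_{n+1}(s_{n+1},\omega),$$

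where $\phi_t,\psi_t$ are arbitrary measurable maps. Only the state carried between measurements is charged. The seed, the clock, and all computation are free. Let $N_M$ be the least $n$ for which some $M$-bit algorithm attains (3) with probability at least $2/3$ for every $L\in\mathcal Q$.

Throughout, $p\ge2$, $\kappa\ge8$, $1/\kappa\le\epsilon\le1/8$, and $0<\sigma\le2$. Logarithms are natural, and $C$ and the constants in $O(\cdot)$ are absolute. The upper bounds use the first of the following conditions, and the lower bounds use the second.

C.1 Given the past and $\theta_t$, the noise $\xi_t$ has mean 1 and variance at most $\sigma^2$.

C.2 The $\xi_t$ are i.i.d., and for all real $x$ the total variation distance between the laws of $\xi_1$ and $e^x\xi_1$ is at most $2|x|/\sigma$.

Both conditions hold for i.i.d. Gaussian or gamma noise with mean 1 and variance $\sigma^2$, including $\chi_1^2$. Indeed, the distance in C.2 is at most $\sqrt{\mathcal I}\,|x|/2$, where the Fisher information $\mathcal I$ for $x$ equals $2+\sigma^{-2}$ and $\sigma^{-2}$ in the two cases. Put

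$$\ell=\log\frac{2p\kappa}{\sigma},\qquad K=\min\left\{\sqrt{\frac{\log\kappa}{\log p}},\ \frac{\log\kappa}{\log(2p/\sigma)}\right\}. \tag{4}$$

*Theorem.* Let C.1 and C.2 hold, and fix $0<\delta\le1/2$. If $p\ge p_0(\delta)$ and $\ell\le p^{\delta/4}$, then:

(a) $N_M\ge p^{\delta(1+K)/100}$ whenever $M\le p^{2-\delta}$;

(b) $N_M\le p^{C(1+K)}$ whenever $M\ge Cp\ell^2$, and in particular whenever $M\ge p^{1+\delta}$;

(c) $N_M\le Cp^4\ell^2$ whenever $M\ge Cp^2\ell^2$.

For fixed $\sigma$ and $\kappa\ge p$, the quantity $K\log p$ is of order $\sqrt{\log p\log\kappa}$. This gives the formula in the abstract. The second term in $K$ takes over only when the measurements are very precise. Part (c) is included for comparison, and its exponent is not optimized.

Section 3 proves (a), and Section 4 proves (b) and (c).

### 3 THE LOWER BOUND

The hard loss has $k$ layers of curvature, each much stiffer than the one below. A layer is visible through the noise only at design points that are nearly annihilated by the next stiffer layer. A small memory holds few such directions, so it must keep rediscovering them. These costs multiply across the layers.

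*Proposition 1.* Let C.2 hold, let $M\ge p$, and suppose that $G=\lfloor10^{-9}p^2/(M\ell^2)\rfloor\ge2$. Put

$$k=\left\lfloor\frac1{30}\min\left\{\sqrt{\frac{\log\kappa}{\log G}},\ \frac{\log\kappa}{\log(2p/\sigma)}\right\}\right\rfloor .$$

Then no $M$-bit algorithm with at most $G^{k+1}$ measurements attains (3) with probability at least $1/2$ for every $L\in\mathcal Q$ having $L^*\ge1/16$.

*Proof. Step 1: parameters.* Define

$$q=\left\lfloor\frac{p}{200(k+1)}\right\rfloor,\qquad m=\left\lceil\frac{4M}q\right\rceil,\qquad n=mG^{k+1},$$

$$\Gamma=\left(\frac{4000\,n^2p^2}{\sigma}\right)^2,\qquad \beta=(k+2)\log\Gamma.$$

We claim that

$$m\le p,\qquad \Gamma^{2k}\le\kappa,\qquad 8Gm\beta\le q. \tag{5}$$

The hypotheses give $p\ge2\cdot10^9\ell^2$, $G\le p$, and $k+1\le\sqrt\ell$. Hence $q\ge p/(400\sqrt\ell)$ and $m\le8M/q\le p$. It follows that $n\le p^2G^k$ and

$$\log\Gamma\le4k\log G+14\log(2p/\sigma).$$

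The definition of $k$ now gives $2k\log\Gamma\le(8/900+28/30)\log\kappa\le\log\kappa$. Treating $k=0$ and $k\ge1$ separately, we obtain $\beta\le28\ell$. Finally, $8Gm\beta\le1792\,GM\ell/q\le q$ by the definition of $G$. This proves (5).

By adding unused measurements, we may assume that the algorithm takes exactly $n$.

*Step 2: a random loss.* Let $w$ be uniform on the unit sphere of $\mathbb R^p$. Let $B_1,\dots,B_k$ be $q\times p$ matrices with i.i.d. $N(0,1/q)$ entries. All of these are independent. Set

$$L(\theta)=\frac1{16}+\|\theta-w\|^2+\sum_{j=1}^k\Gamma^j\|B_j\theta\|^2. \tag{6}$$

Note that

$$1+\|\theta\|^2\le48L(\theta). \tag{7}$$

Let $\mathcal E$ be the event that $\|B_j\|\le p$ for all $j$. Since $E\sum_j\|B_j\|_F^2=kp$, Markov's inequality gives $P(\mathcal E^c)\le0.005$. On $\mathcal E$, the matrix $H=I+\sum_j\Gamma^jB_j^TB_j$ satisfies $I\preceq H\preceq\Gamma^{2k}I\preceq\kappa I$. Also $\theta^*=H^{-1}w$ has norm at most 1.

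Let $w'$ be the projection of $w$ on the common kernel of the $B_j$. Then $E\|w-w'\|^2\le kq/p\le1/200$. So with probability at least $0.96$, we have $L^*\le L(w')\le3/16$.

Thus, with probability at least $0.95$, the loss belongs to $\mathcal Q$ and $1/16\le L^*\le3/16$. For such a loss, (3) implies $\|\hat\theta-w\|^2\le1/2$. It therefore suffices to prove

$$P(\|\hat\theta-w\|^2\le1/2)<0.05. \tag{8}$$

*Step 3: rounding.* Let $b=\sigma/(200n)$, and let $z_1,\dots,z_n$ be independent and uniform on $[0,1]$. For $x>0$, define

$$[x]_t=\exp\left\{b\left(\lfloor b^{-1}\log x+z_t\rfloor-z_t\right)\right\}.$$

Then $|\log[x]_t-\log x|\le b$. By C.2, replacing each $y_t$ with $[L(\theta_t)]_t\,\xi_t$ changes the law of the whole run by at most $2nb/\sigma=0.01$ in total variation. We make this replacement for the rest of the proof.

If $x,x'>0$ are determined independently of $z_t$, then conditionally on their values,

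$$P([x]_t\ne[x']_t)\le|\log x-\log x'|/b. \tag{9}$$

*Step 4: windows.* For $0\le j\le k+1$, divide $\{1,\dots,n\}$ into consecutive *$j$-windows* of length $mG^{k+1-j}$. For $j\le k$, each $j$-window consists of $G$ of the $(j+1)$-windows. Put $B_{k+1}=0$.

For $1\le j\le k+1$, scan each $j$-window in order while maintaining a subspace $V$, initially $\{0\}$. Call $\theta_t$ *$j$-new* if

$$\operatorname{dist}(\theta_t,V)>5\|B_j\theta_t\|,$$

and in that case adjoin it to $V$. Let $V_t^j$ be the subspace after $\theta_t$ has been processed. Whether or not $\theta_t$ is new,

$$\operatorname{dist}(\theta_t,V_t^j)\le5\|B_j\theta_t\|\le5\,\Gamma^{-j/2}\sqrt{L(\theta_t)}. \tag{10}$$

Let $\mathcal G_j$ be the event that every $j$-window contains at most $m$ points that are $j$-new. The event $\mathcal G_{k+1}$ is certain, because those windows have length $m$.

*Step 5: a short description of each layer.* Fix $0\le j\le k$ and a $(j+1)$-window. Apply Gram–Schmidt, in order, to its first $m$ points that are $(j+1)$-new. Call the results $f_1,\dots,f_m$, padding with zero vectors if there are fewer.

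The *table* $\tau$ of this window is

- the $m\times m$ matrix with entries $\langle B_jf_i,B_jf_{i'}\rangle$, if $j\ge1$;
- the $m$-vector with entries $\langle w,f_i\rangle$, if $j=0$.

Each entry is rounded toward zero to a multiple of $\Gamma^{-(k+1)}$. On $\mathcal E$, it lies in a fixed set of at most $2p^2\Gamma^{k+1}+1\le e^\beta$ values.

Suppose that $\dim V_t^{j+1}\le m$. Let $\pi_t\in\mathbb R^m$ hold the coordinates, in the $f_i$, of the projection of $\theta_t$ on $V_t^{j+1}$, padded with zeros. Define

$$\tilde L_t^j=\begin{cases}\left\{L(\theta_t)-\Gamma^j\|B_j\theta_t\|^2\right\}+\Gamma^j\pi_t^T\tau\pi_t,&j\ge1,\\[2pt] \left\{L(\theta_t)+2\langle w,\theta_t\rangle\right\}-2\tau^T\pi_t,&j=0.\end{cases} \tag{11}$$

As a function of $\theta_t$, the term in braces does not involve $B_j$ in the first case or $w$ in the second. Moreover, $\tilde L_t^j$ uses only table entries for basis vectors already constructed at time $t$. It is therefore determined independently of $z_t$.

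We next bound the error in (11) on $\mathcal E$. Write $L_t=L(\theta_t)$ and $\rho=5p\Gamma^{-1/2}\le1/8$. Let $d$ be the component of $\theta_t$ orthogonal to $V_t^{j+1}$.

For $j\ge1$, (10) gives $\Gamma^{j/2}\|B_jd\|\le\rho\sqrt{L_t}$. Since also $\Gamma^{j/2}\|B_j\theta_t\|\le\sqrt{L_t}$,

$$\Gamma^j\left|\|B_j\theta_t\|^2-\|B_j(\theta_t-d)\|^2\right|\le(2\rho+\rho^2)L_t\le3\rho L_t.$$

For $j=0$, the corresponding error is $2|\langle w,d\rangle|\le10\Gamma^{-1/2}\sqrt{L_t}\le3\rho L_t$, where we used $L_t\ge1/16$.

In both cases, rounding the table adds at most $m\Gamma^{-1}(1+\|\theta_t\|^2)$. By (5) and (7), this is at most $\rho L_t$. Hence $\tilde L_t^j>0$ and $|\log\tilde L_t^j-\log L_t|\le8\rho$.

Let $\mathcal A$ be the event that $[\tilde L_t^j]_t=[L_t]_t$ for all $j$ and $t$ for which $\mathcal E$ holds and $\dim V_t^{j+1}\le m$. By (9) and $k+1\le p/200$,

$$P(\mathcal A^c)\le\frac{8\rho\,n(k+1)}b\le\frac{40n^2p^2}{\sigma\sqrt\Gamma}=0.01.$$

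*Step 6: few new directions in each window.* Fix $1\le j\le k$ and a $j$-window. Condition on $\omega$, on all the $z_t$ and $\xi_t$, on $w$, and on all $B_i$ with $i\ne j$. The matrix $B_j$ retains its Gaussian law.

A *description* consists of a memory state and $G$ tables, one for each $(j+1)$-window inside our window. There are at most $2^Me^{Gm^2\beta}$ descriptions.

Each description defines a *replay* of the window, as follows. Start the algorithm in the given state. Identify the $(j+1)$-new points using $B_{j+1}$, compute (11) from the given tables, and supply $[\tilde L_t^j]_t\,\xi_t$ as the measurement. Supply zero if (11) is undefined or nonpositive.

No replay depends on $B_j$. On $\mathcal E\cap\mathcal A\cap\mathcal G_{j+1}$, induction on $t$ shows that the actual run agrees throughout the window with one of the replays, namely the one given by the actual starting state and the actual tables.

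Now fix a replay and times $t_1<\dots<t_m$ in the window. Let $d_i$ be the distance from $\theta_{t_i}$ to the span of $\theta_{t_1},\dots,\theta_{t_{i-1}}$. Given the restriction of $B_j$ to that span, $B_j\theta_{t_i}$ is Gaussian with covariance $d_i^2I/q$. If $d_i>0$, its density is at most $(q/2\pi d_i^2)^{q/2}$. A ball of radius $d_i/5$ in $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}(d_i/5)^q$. Therefore

$$P\left(5\|B_j\theta_{t_i}\|<d_i\text{ for all }i\le m\right)\le(\sqrt e/5)^{qm}\le e^{-qm}.$$

If the window contains more than $m$ points that are $j$-new, then its first $m$ such points satisfy these inequalities. Sum over windows, descriptions, and times. We have $M\le qm/4$ and $n^{m+1}\le\Gamma^m\le e^{Gm^2\beta}$, while (5) gives $Gm^2\beta\le qm/8$. Thus

$$P\left((\mathcal E\cap\mathcal A\cap\mathcal G_{j+1})\setminus\mathcal G_j\right)\le n^{m+1}\,2^Me^{Gm^2\beta}e^{-qm}\le e^{-qm/2}. \tag{12}$$

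*Step 7: the output.* Apply the same replay argument with $j=0$ to the whole run, conditioning on everything except $w$. The initial state is fixed, and each table now has only $m$ entries. So there are at most $e^{Gm\beta}\le e^{p/8}$ descriptions. Each gives an output $x$ that does not depend on $w$.

The inequality $\|x-w\|^2\le1/2$ requires $x\ne0$ and $\langle w,x/\|x\|\rangle\ge1/\sqrt2$. A spherical cap $\{\langle w,v\rangle\ge c\}$, with $\|v\|=1$ and $0\le c<1$, has probability at most $e^{-pc^2/2}$ (Ball 1997, Lemma 2.2). Hence

$$P\left(\mathcal E\cap\mathcal A\cap\mathcal G_1\cap\{\|\hat\theta-w\|^2\le1/2\}\right)\le e^{p/8}e^{-p/4}=e^{-p/8}.$$

Combine this with (12) and the cost of Step 3. The probability in (8) is at most

$$0.01+0.005+0.01+ke^{-qm/2}+e^{-p/8}<0.05,$$

since $q\ge16\log\Gamma$ by (5). Q.E.D.

Part (a) of the Theorem follows by taking $M=\lfloor2p^{2-\delta}\rfloor$. For large $p$, we then have $p^{\delta/3}\le G\le p$ and $k+1\ge\max\{1,K/30\}\ge(1+K)/31$. Consequently,

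$$G^{k+1}\ge p^{\delta(1+K)/100}. \tag{13}$$

The spare factor 2 in $M$ will be used in Section 5.

*Remark 1.* Proposition 1 locates the memory threshold more closely than the Theorem does. Fix $\sigma$, and suppose that $\log\kappa\ge(\log p)^2$ and $\ell=o(\sqrt p)$. With a sufficiently small constant times $p^2/\ell^2$ bits, $\exp(\Omega(\sqrt{\log\kappa}))$ measurements are needed. With $Cp^2\ell^2$ bits, polynomially many in $p$ and $\log\kappa$ suffice by Proposition 2 below.

### 4 THE SQUARE-ROOT RECURSION

It is convenient to treat the minimizer and the Hessian together. For $v=(x,t)\in\mathbb R^p\times\mathbb R$, define

$$Q(v)=v^TQv=t^2(L^*+1/\kappa)+(x-t\theta^*)^TH(x-t\theta^*). \tag{14}$$

If $t\ne0$, then $Q(v)=t^2\{L(x/t)+1/\kappa\}$. Also $\|v\|^2\le2\|x-t\theta^*\|^2+3t^2$. Under C.1, the matrix $Q$, of order $D=p+1$, therefore has the following properties.

Q.1 $(3\kappa)^{-1}I\preceq Q\preceq4\kappa I$.

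Q.2 If the last coordinate of $v$ is nonzero, one measurement gives a conditionally unbiased estimate of $Q(v)$ with standard deviation at most $\sigma Q(v)$.

The recursion below uses only Q.1, Q.2, and $D\le p+1$.

Let $X\ge2$ be a power of two. Let $\lambda_0$ be the least power of four with $\lambda_0\ge4\kappa$, and put

$$\lambda_s=\lambda_0X^{-s},\qquad Q_s=Q+\lambda_sI.$$

Let $r$ be the first index with $\lambda_r\le1/(12\kappa)$, so that $r\le9+2\log\kappa/\log X$. Let $h$ be the largest power of two not exceeding $1/(100DX)$.

Starting from $U_0=\lambda_0^{-1/2}I$, set, for $s=1,\dots,r$,

$$W_s=U_{s-1}^TQ_sU_{s-1}, \tag{15a}$$

$$U_s=U_{s-1}\tilde R_s. \tag{15b}$$

The matrix $\tilde R_s$ is obtained in three steps. First take a symmetric matrix $\bar W_s$ whose entries are multiples of $h$ and lie within $h$ of those of $W_s$. Next let $R_s$ be the upper triangular matrix with positive diagonal such that $R_s^T\bar W_sR_s=I$. Finally round the entries of $R_s$ down to multiples of $h$.

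Thus $U_s^{-1}$ plays the role of the triangular square root in Spall (1995). The output is $\hat\theta=x/t$, where $(x,t)$ is the last column of $U_r$.

*Lemma 1.* The recursion is well defined. Each $U_s$ is upper triangular and nonsingular, and $\frac12I\preceq U_s^TQ_sU_s\preceq2I$. Moreover,

$$\tfrac{16}{25}I\preceq U_r^TQU_r\preceq\tfrac65I. \tag{16}$$

For the form (14), the output satisfies (3).

*Proof.* The bounds on $U_s^TQ_sU_s$ hold for $s=0$. Suppose they hold for $s-1$. Since $Q_{s-1}/X\preceq Q_s\preceq Q_{s-1}$, we have $(2X)^{-1}I\preceq W_s\preceq2I$. Also $\|\bar W_s-W_s\|\le Dh\le1/(100X)$. Therefore $0.98W_s\preceq\bar W_s\preceq1.02W_s$, and $R_s$ exists.

The singular values of $W_s^{1/2}R_s$ lie in $[0.99,1.02]$. Replacing $R_s$ by $\tilde R_s$ moves them by at most $\sqrt2Dh<0.01$. Hence $\frac45I\preceq U_s^TQ_sU_s\preceq\frac65I$, which completes the induction. Since $Q\preceq Q_r\preceq\frac54Q$, we obtain (16).

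For the last claim, triangularity gives $t\ne0$ and $t(\theta^*,1)=U_ra$ for a vector $a$ whose last coordinate is 1. By (16),

$$t^2(L^*+1/\kappa)\ge\tfrac{16}{25},\qquad t^2\{L(\hat\theta)+1/\kappa\}\le\tfrac65.$$

The ratio of these two bounds is less than 2, so $L(\hat\theta)\le2L^*+1/\kappa$. Q.E.D.

The entries of $W_s$ are measured by second differences.

*Lemma 2.* Let $U$ be upper triangular and nonsingular, with columns $u_1,\dots,u_D$, and suppose that $U^TQU\preceq2I$. Let $0<\zeta,\alpha<1/2$. Given $u_i,u_j,u_D$, we can estimate $u_i^TQu_j$ to within $\zeta$, with probability at least $1-\alpha$, using

$$O\left((1+\sigma^2/\zeta^2)\log(1/\alpha)\right)$$

measurements and $O(\log(1/\zeta)\log(1/\alpha))$ further bits.

*Proof.* We have

$$2u_i^TQu_j=Q(u_D+u_i+u_j)-Q(u_D+u_i)-Q(u_D+u_j)+Q(u_D).$$

Each of the four vectors has nonzero last coordinate, and each of the four values is at most 18. Average $\nu=\lceil(200\sigma/\zeta)^2\rceil$ estimates of $u_i^TQu_j$ formed from this identity. The average has variance at most $324\sigma^2/\nu$, so it is within $\zeta/2$ with probability at least $0.96$.

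To bound the storage, clip each of the $4\nu$ terms at $\pm1000\nu$ and round it to within $\zeta/4$. By Chebyshev's inequality, any clipping occurs with probability less than $0.01$. Rounding adds an error of at most $\zeta/2$. The running sum then needs $O(\log(1/\zeta))$ bits.

These statements hold conditionally on the past. The median of $O(\log(1/\alpha))$ such averages therefore has the required property. Q.E.D.

*Proposition 2.* Under Q.1 and Q.2, and for $0<\alpha<1/2$, a matrix satisfying (16) can be found with probability at least $1-\alpha$ using $O(D^4\ell\{\ell+\log(1/\alpha)\})$ measurements and $O(D^2\ell^2+\ell\log(1/\alpha))$ bits.

*Proof.* Take $X=2$, so that $r=O(\ell)$, and store the matrices in (15). With $u_i$ the columns of $U_{s-1}$, the entries of $W_s$ are $u_i^TQu_j+\lambda_su_i^Tu_j$. Estimate those with $i\le j$ by Lemma 2, with accuracy $h/2$ and failure probability $\alpha/(rD^2)$. Round the results to the nearest multiple of $h$. The entries of $U_s$ are dyadic numbers with $O(r\log(2D)+\log\kappa)=O(\ell^2)$ bits. Q.E.D.

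Together with Lemma 1, this proves part (c) of the Theorem.

For part (b), no matrix is stored. Whenever an entry of $\bar W_s$ is needed, it is measured again. Two things must be arranged: repeated noisy measurements must return the same rounded entry, and the factorization must be computed with few stored numbers. The next lemma provides the second.

*Lemma 3.* Let $A$ be an integer matrix of order at most $D$ with $O(\ell)$-bit entries. Its determinant can be computed with $O(D^5\ell)$ reads of individual entries and $O(D\ell)$ bits.

*Proof.* Work modulo a prime exceeding $D$. Starting from each basis vector in turn, multiply repeatedly by $A$ and accumulate $\operatorname{tr}A,\dots,\operatorname{tr}A^D$. This takes at most $D^4$ reads and stores $O(D)$ residues. Newton's identities, which divide only by integers up to $D$, then give the determinant modulo the prime. (This is Le Verrier's method.)

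The determinant has $O(D\ell)$ bits. It is therefore recovered by Chinese remaindering from $O(D\ell)$ consecutive primes, each of $O(\ell)$ bits, processed one at a time. Q.E.D.

*Proposition 3.* If C.1 holds and $\ell\le p$, then an $O(p\ell^2)$-bit algorithm attains (3) for every $L\in\mathcal Q$, with probability at least $0.8$, using at most $p^{C(1+K)}$ measurements.

*Proof.* Let $X$ be the least power of two that is at least

$$\max\left\{2p/\sigma,\ \exp\sqrt{\log p\log\kappa}\right\}.$$

By (4),

$$r\le9+2K,\qquad r^2=O(\ell),\qquad \log X=O(\ell),\qquad \sigma X\le4p^{1+K}. \tag{17}$$

*Repeatable rounding.* Put $J=20rD^2$. Draw independent offsets $o_1,\dots,o_r$ uniformly from $\{0,h/J,\dots,(J-1)h/J\}$, and define

$$(\bar W_s)_{ij}=h\left\lfloor\frac{(W_s)_{ij}+o_s}h\right\rfloor. \tag{18}$$

This is an admissible choice in (15). It makes all the matrices deterministic functions of $Q$ and the offsets, with $W_s$ independent of $o_s$.

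For each entry, at most two values of $o_s$ place $(W_s)_{ij}+o_s$ within $\zeta=h/(2J)$ of a multiple of $h$. With probability at least $1-2rD^2/J=0.9$, this happens for no entry of any $W_s$. In that case, *every* estimate of $(W_s)_{ij}$ with error at most $\zeta$ gives exactly the value (18).

*The recursive procedure.* We describe how to compute $U_sa$ for a stored vector $a$. For $s=0$ this is immediate. For $s\ge1$, first compute $\tilde R_sa$, generating the entries of $\tilde R_s$ one at a time. Then apply the procedure for $U_{s-1}$ to the result.

Let $d_j$ be the determinant of the leading $j\times j$ block of $\bar W_s$, with $d_0=1$. Let $c_{ij}$ be the $(i,j)$ cofactor of that block. Cramer's rule gives

$$(R_s)_{ij}=\frac{c_{ij}}{\sqrt{d_{j-1}d_j}},\qquad i\le j.$$

The matrix $\bar W_s/h$ has $O(\ell)$-bit integer entries. By Lemma 3, the product $\tilde R_sa$ is obtained with at most $\Lambda=O(D^7\ell)$ reads of $\bar W_s$.

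To perform one read, compute columns $i$, $j$, and $D$ of $U_{s-1}$ by three recursive calls. Then estimate $(W_s)_{ij}$ to within $\zeta$ by Lemma 2, and apply (18) to the estimate.

*Measurements.* Let $n_s$ bound the total number of reads, at all levels, used to compute $U_sa$. Then $n_0=0$ and $n_s\le\Lambda(1+3n_{s-1})+n_{s-1}$. Hence $n_r\le(3\Lambda+1)^r=p^{O(r)}$.

Use Lemma 2 with $\alpha=(3\Lambda+1)^{-r}/10$. Given good offsets, and given that all earlier reads were correct, each read fails with probability at most $\alpha$. So all reads are correct with overall probability at least $0.8$. The procedure then returns the last column of $U_r$, and Lemma 1 gives (3).

Each read takes $O(\{1+(\sigma X)^2r^2D^6\}\,r\log p)$ measurements. By (17), the total is at most $p^{C(1+K)}$.

*Memory.* Every stored vector is a basis vector multiplied by at most $r$ of the matrices $\tilde R_s$, and possibly by $U_0$. Its entries therefore have $O(r\ell)$ bits. Each of the $r$ levels of the recursion holds a bounded number of such vectors, together with the storage required by Lemmas 2 and 3. The total is $O(pr^2\ell)=O(p\ell^2)$.

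If an incorrect read would cause these limits to be exceeded, or an operation to be undefined, the algorithm stops and returns zero. Q.E.D.

This proves part (b) and completes the proof of the Theorem.

*Remark 2.* The square root in the exponent has the same origin in both bounds. With $r$ levels, rediscovering the curvature costs $p^{\Theta(r)}$. Seeing through the noise across one level costs $\kappa^{\Theta(1/r)}$. The two balance when $r$ is of order $\sqrt{\log\kappa/\log p}$.

### 5 COMMON RANDOM NUMBERS

In simulation, several design points are often evaluated on the same run, so that their noises are dependent. For the Gaussian mean-square-error model of Section 1, this does not remove the need for memory.

Suppose that at each iteration the algorithm chooses up to $p^{1-\delta}$ design points $\theta_i$. It then observes all the signed errors $a^T(\theta_i-\theta^*)+\eta$ for one fresh pair $(a,\eta)$. Memory is charged only between runs. Define $\ell$ with $\sigma=\sqrt2$.

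*Proposition 4.* Fix $0<\delta\le1/2$. Let $p\ge p_0(\delta)$, $\kappa\ge p$, $\ell\le p^{\delta/4}$, and $M\le p^{2-\delta}$. An algorithm of this kind that attains (3) with probability at least $2/3$ for every $L\in\mathcal Q$ needs

$$n\ge p^{(\delta/600)\sqrt{\log\kappa/\log p}\,-\,C}$$

runs.

*Proof.* We may assume that $\log n\le\ell$, since otherwise the bound holds. We simulate the algorithm with independent $\chi_1^2$ measurements, on losses with $L^*\ge1/16$.

Let $Q^\circ$ be the form (14) without the term $1/\kappa$, and put $v_i=(\theta_i,1)$. The errors of one run are centered Gaussian with covariances $v_i^TQ^\circ v_j$.

Choose a matrix $F$ whose $D\le p^{1-\delta}$ columns are an orthonormal basis for the span of the $v_i$, with only the last column having a nonzero final coordinate. This matrix is a function of the state, clock, and seed, so it need not be stored. Since $L^*\ge1/16$ and $\kappa\ge16$, the matrix $Q=F^TQ^\circ F$ satisfies Q.1 and Q.2.

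Use Proposition 2 to find $U_r$ satisfying (16). Then use Lemma 2 to estimate the entries of $W=U_r^TQU_r$ to within $1/(CnD)$, obtaining a symmetric matrix $\hat W$. Choose the failure probabilities to total at most $1/(20n)$ per run.

By (16) and Pinsker's inequality, $N(0,W)$ and $N(0,\hat W)$ differ by at most $1/(20n)$ in total variation when $C$ is large enough. Writing $v_i=FU_r\gamma_i$, the true errors have the joint law of $\gamma_i^TZ$ with $Z\sim N(0,W)$. We generate $Z$ from $N(0,\hat W)$ instead, using the seed.

The simulation succeeds with probability at least $2/3-1/10>1/2$. It uses at most $p^Cn^3$ measurements and $M+O(p^{2-2\delta}\ell^2)\le2p^{2-\delta}$ bits. Proposition 1 and (13) give $p^Cn^3\ge p^{\delta(1+K)/100}$. Since here $K\ge\frac12\sqrt{\log\kappa/\log p}$, the result follows. Q.E.D.

### 6 CONCLUDING REMARKS

Under proportional noise, the matrix carried by a second-order algorithm is essentially necessary for its insensitivity to conditioning. In the range covered by the Theorem, diagonal, banded, low-rank, and all other representations of at most $p^{2-\delta}$ bits are subject to the same lower bound. That bound also applies to any larger class of losses. On quadratics, nearly linear memory already attains it, up to a constant factor in the exponent.

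The results have several limitations. The constants in the two exponents do not match, and the numerical constants are large, so Proposition 3 is not offered as a practical method. The upper bounds are proved only for quadratic losses. The lower bound depends on the noise growing with the loss; purely additive noise on an unconstrained quadratic can be overcome by enlarging the perturbations. It remains open whether the upper bound extends to general convex losses, and whether the lower bound holds when each regression sample is observed in full.
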